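\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Exact and Smooth Input-Output Linearization of Prioritized Tasks Along Periodic Trajectories Through Singularities of the Input Gain Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that spare inputs can make exact input-output linearization possible, with a smooth finite-dimensional feedback, at points where the input gain matrix loses rank. Consider an analytic input-affine system and an analytic periodic trajectory on which this matrix has full row rank at one instant at least. The corank and the order of the singularities at other instants are arbitrary. We prove that the system can be linearized near the trajectory by smooth time-periodic dynamic feedback, with any prescribed decay rate of the zero dynamics, if and only if two conditions hold. The linearized zero dynamics must be controllable on some nonsingular interval, and the output derivatives must have independent differentials at the singular instants. For a square system, one singular instant already rules out such a feedback. Our feedback preserves task priority: lower-priority tasks receive a free input that cannot affect the linearized outputs, and every nearby motion of the plant remains available. Finally, under a nonresonance condition and an accessibility condition, we construct suitable trajectories arbitrarily close to a singular equilibrium. This gives causal exponential tracking of all sufficiently small smooth references, without a relative degree or a minimum phase assumption. All results are local.
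\end{abstract}

\section{Introduction}

Input-output linearization inverts the input gain matrix, so it breaks down where that matrix loses rank. When the rank deficiency is locally constant, the structure algorithm and dynamic extension may repair it \cite{DM85,DG90,Isidori}. When the rank changes along the motion, much less is known. Hirschorn and Davis \cite{HD87} and Crouch, Ighneiwa, and Lamnabhi-Lagarrigue \cite{CIL91} studied which individual references can be followed through a singular point. Feedback designs rely on approximation \cite{HSK92}, switching \cite{TS98}, or continuation with a nonzero error at the crossing \cite{Bor26}. For flat systems, some singularities disappear after a change of flat output \cite{KLO18}. On the negative side, Grizzle, Di Benedetto, and Lamnabhi-Lagarrigue \cite{GDL94} showed that a single-input single-output analytic system needs a relative degree and the minimum phase property if an analytic compensator is to track all small references at an equilibrium. They also gave multivariable analogues.

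An, Lee, and Park \cite{ALP23,ALP25} approached the problem through task priority. They solve the linearizing equations at each state in lexicographical order, so that a singularity harms the less important tasks first. Their linearization is imperfect near singular points, and the resulting feedback is discontinuous in general (see also \cite{AL19}). Their tracking theorem covers the leading tasks whose stacked gain matrix stays nonsingular, and assumes that the zero dynamics is stable.

Are these defects caused by the singularity, or by the decision to treat each state separately? In this article we show that, for redundant systems, they can all be removed under conditions on the linearization along the motion. Theorem~\ref{thm:construction} constructs a smooth dynamic feedback that imposes $y^{(N)}=v$ exactly on a full neighborhood of a periodic trajectory, singular points included. Theorem~\ref{thm:iff} shows, for analytic data with at least one nonsingular instant, that our conditions are necessary and sufficient for linearization with an assignable decay rate. Theorem~\ref{thm:equilibrium} treats singular equilibria. The singularities are crossed rather than avoided, and Example~\ref{ex} shows that crossing can be forced.

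The construction has two stages. First, we build an approximate inverse whose residual is divisible by a high power of a determinant $\Delta$ that vanishes at the singularities. Next, a spare input drives a correction that is itself divisible by a high power of $\Delta$. These factors cancel every pole of the classical inverse and leave a regular, stable differential equation. The second stage is a differential counterpart of Tougeron's implicit function theorem \cite{Tougeron}. The principle that underdetermined differential equations are much easier to invert than determined ones is due to Gromov \cite[\S2.3.8]{Gromov}. Replacing an equilibrium by a small periodic motion is Coron's return method \cite{Coron}.

Section~\ref{sec:problem} formulates the problem and extends the normal form to singular points. Section~\ref{sec:linearization} constructs the feedback and proves the characterization. Section~\ref{sec:tracking} deals with tracking near an equilibrium. The lemmas are proved in the appendices.

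\subsection{Notations}

Smooth means $C^\infty$, and periodic means $T$-periodic for a fixed $T>0$. The ring of real periodic trigonometric polynomials is $\cT$. The $j$-jet of a signal is the list of its derivatives of orders $0,\dots,j$. If $\alpha$ is a function of a jet, then $\alpha[z]$ is its value on the jet of $z$. Subscripts such as $\varphi_\eta$ denote partial derivatives, and hats denote first-order variations. A vector or matrix belongs to an ideal if all of its entries do.

\section{Prioritized Linearization Problem and Normal Form at Singular Points}
\label{sec:problem}

\subsection{Dynamic Linearizers}

Consider a smooth system with $k$ tasks, listed in order of decreasing priority:
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad y_i=h_i(x)\quad(1\le i\le k),\qquad x\in\R^n,\ u\in\R^m .
\end{equation}
Fix $i_0\le k$, and let $y=h(x)=\col(y_1,\dots,y_{i_0})\in\R^p$ collect the tasks to be linearized. Write $h^a$ for the components of $h$. Throughout, we assume that there are integers $r_a\ge1$ with $L_GL_f^lh^a\equiv0$ for $l\le r_a-2$. The prioritizable systems of \cite{ALP23} have this property. Then
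\[
y^{(r)}\coloneqq\col\big((y^a)^{(r_a)}\big)=\kappa(x)+J(x)u,
\]
where $J$ is the $p\times m$ input gain matrix. The lower derivatives form the vector $\xi=\Xi(x)=\col(L_f^lh^a(x))_{l<r_a}$.

Let $(\bar x,\bar u)$ be a smooth periodic solution of \eqref{eq:plant} with output $\bar y$. An instant $t$ is \emph{singular} if $\operatorname{rank}J(\bar x(t))<p$. A \emph{variation} is a smooth solution of the linearized system
\begin{equation}\label{eq:variation}
\dot{\hat x}=A(t)\hat x+B(t)\hat u,\qquad \hat y=C(t)\hat x .
\end{equation}

\begin{definition}\label{def:linearizer}
A dynamic linearizer along $(\bar x,\bar u)$ is a smooth feedback
\[
u=\alpha(t,x,\zeta),\qquad \dot\zeta=\gamma(t,x,\zeta,v),
\]
periodic in $t$, with the following properties. It is defined near a smooth periodic closed-loop solution that projects to $(\bar x,\bar u)$, and for some $N$ every solution with smooth $v$ satisfies $y^{(N)}=v$. The linearizer has rate $\lambda$ if every solution of the linearized closed loop with $\hat y\equiv0$ is $O(e^{-\lambda t})$ as $t\to\infty$. $\hfill\square$
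\end{definition}

A feedback in which $u$ depends on $v$, or in which the integrator chains have different lengths, takes this form after integrators are added.

\begin{definition}\label{def:conditions}
We consider the following conditions on \eqref{eq:variation}.
\begin{itemize}
\item[$(\mathrm R_j)$] At the instant $t$, every vector of $\R^{p(j+1)}$ is the $j$-jet of $\hat y$ for some variation.
\item[$(\mathrm C)$] On some interval without singular instants, the linearized zero dynamics is controllable. That is, variations with $\hat y\equiv0$ join any initial state in $\ker d\Xi$ to any final state in $\ker d\Xi$. $\hfill\square$
\end{itemize}
\end{definition}

Condition $(\mathrm R_j)$ says that the Jacobian of $(y,\dots,y^{(j)})$ with respect to $(x,u,\dots,u^{(j-1)})$ has full row rank. It holds at every nonsingular instant by the classical theory. It can also hold where $J=0$, because the state and the lower derivatives of $u$ contribute to the rank.

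\begin{lemma}\label{lem:necessary}
If a dynamic linearizer exists, then $(\mathrm R_j)$ holds for all $j$ at all instants. If in addition $p=m$, then either every instant is singular or none is. $\hfill\square$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:necessary}.
\end{proof}

\subsection{Normal Form and System Redundancy}

A smooth periodic matrix of full row rank can be completed to an invertible matrix by rows with entries in $\cT$. Indeed, its kernel is an orientable, hence trivial, bundle over the circle, and invertibility survives uniform approximation.

Suppose that $(\mathrm R_j)$ holds at all instants for some $j\ge\max_ar_a$. Then $d\Xi(\bar x(t))$ has full row rank. Complete it by rows $H(t)$ and put $\eta=H(t)(x-\bar x(t))\in\R^d$, where $d=n-\sum_ar_a$. Near the trajectory, including its singular points, we obtain the normal form
\begin{equation}\label{eq:normal}
\dot\eta=\varphi(t,\xi,\eta,u),\qquad y^{(r)}=\chi(t,\xi,\eta,u)\coloneqq\kappa+Ju .
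\end{equation}
Any other smooth periodic complement $\eta$ of $\xi$ serves equally well. We regard $y$, and hence $\xi$, as given. The \emph{residual} of a candidate $z=(\eta,u)$ is
\[
\cE[z]=\col\big(\dot\eta-\varphi,\ \chi-y^{(r)}\big).
\]

Select $p$ inputs $u_\flat$ and call the others $u_\sharp$. Split $J=[J_\flat\ J_\sharp]$ and $\varphi_u=[\varphi_\flat\ \varphi_\sharp]$ accordingly, and let $\omega=\det J_\flat$. Where $\omega\ne0$, the variations with $\hat y\equiv0$ are described by
\begin{gather}
\dot{\hat\eta}=A^\circ\hat\eta+B^\circ\hat u_\sharp,\qquad
\hat u_\flat=-J_\flat^{-1}(\chi_\eta\hat\eta+J_\sharp\hat u_\sharp),\label{eq:zero}\\
A^\circ=\varphi_\eta-\varphi_\flat J_\flat^{-1}\chi_\eta,\qquad
B^\circ=\varphi_\sharp-\varphi_\flat J_\flat^{-1}J_\sharp .\notag
\end{gather}
Given $\beta\in\cT^{m-p}$, set $b=B^\circ\beta$ and $\nabla=A^\circ-d/dt$, and define
\begin{equation}\label{eq:Delta}
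\Delta=\omega^{d^2+1}\det\big[b,\ \nabla b,\ \dots,\ \nabla^{d-1}b\big].
\end{equation}
An empty determinant equals $1$. The denominator of $\nabla^ib$ is $\omega^{i+1}$. Hence $\Delta$ is a smooth function of $t$ and of the $d$-jets of $\xi$ and $z$, and it is divisible by $\omega$.

\begin{lemma}\label{lem:single}
Let \eqref{eq:zero} be analytic and controllable on an interval where $\omega\neq0$. Then there is $\beta\in\cT^{m-p}$ such that $\Delta$ does not vanish identically on that interval. $\hfill\square$
\end{lemma}

We also need the familiar parametrization of a single-input linear system, in algebraic form.

\begin{lemma}\label{lem:flat}
Let $A^\circ$ and $b$ have entries in a commutative ring with a derivation $D$, and let $\nabla=A^\circ-D$. Suppose that $\nabla^sb=\sum_{i<s}c_i\nabla^ib$. Then $D\hat\eta=A^\circ\hat\eta+b\hat u$ is solved, for every $\vartheta$, by expressions
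\[
\hat\eta=[b,\dots,\nabla^{s-1}b]\,P\,\col(\vartheta,\dots,D^{s-1}\vartheta),\qquad
\hat u=D^s\vartheta+\sum_{i<s}\pi_iD^i\vartheta .
\]
Here $\det P=\pm1$, and $P$ and the $\pi_i$ are universal polynomials in the $c_i$ and their derivatives. $\hfill\square$
\end{lemma}
\begin{proof}[Proofs]
See Appendix~\ref{app:linear}.
\end{proof}

\section{Exact Prioritized Input-Output Linearization}
\label{sec:linearization}

A feedback can use only present values of signals and of finitely many of their derivatives. We therefore work in a ring of functions of such values.

Take coordinates $(t,\sigma_1,\sigma_2,\dots)$ with $t\in\R/T\mathbb Z$, and a smooth periodic \emph{base curve} $\bar\sigma(t)$. Let $\cA$ be the ring of germs, along this curve, of smooth functions that each depend on finitely many coordinates. Time differentiation is represented by a derivation $D=\partial_t+\sum_iF_i\partial_{\sigma_i}$, with $F_i\in\cA$, that is tangent to the base curve. Let $\fm$ be an ideal with $D\fm\subset\fm$ whose elements vanish on the base curve.

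In the next two lemmas, $y$ and $z$ have entries in $\cA$ and restrict on the base curve to the given trajectory. The expressions $\cE[z]$ and $\Delta[z]$ are computed with $D$. We use three elementary facts. Elements of $1+\fm$ are units. For $c\in\cA$ we have $D(c^M\fm)\subset c^{M-1}\fm$. Finally, by Hadamard's lemma, smooth functions preserve congruences modulo any ideal contained in $\fm$.

\subsection{Approximate Inversion Near a Singular Instant}

A multiple zero of $\Delta$ can move, split, or disappear when the output is perturbed. The residual must nevertheless vanish to high order at all of the resulting zeros. We achieve this without locating them, by descending from a derivative of $\Delta$ to $\Delta$ itself, one order at a time.

\begin{lemma}\label{lem:approx}
Given $M$ and $\nu$, there are integers $M'$ and $j$, depending only on $M,\nu,n$, with the following property. Suppose that $(\mathrm R_j)$ holds at $t_0$ and that
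\[
\cE[z]\in\big(D^\nu\Delta[z]\big)^{M'}\fm
\]
near the point $t=t_0$ of the base curve. Then, near that point, there is $\tilde z$ with
\[
\tilde z-z\in\fm,\qquad \cE[\tilde z]\in\Delta[\tilde z]^M\fm .
\]
$\hfill\square$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\subsection{Exact Correction by a Spare Input}

Now adjoin coordinates $\theta\in\R^d$ that vanish on the base curve. We write $(\theta)$ for the ideal that they generate.

\begin{lemma}\label{lem:exact}
There is an integer $M$, depending only on $n$, with the following property. Suppose that $\cE[z]\in\Delta[z]^M\fm$ and that the zero set of $\Delta[z]$ is nowhere dense. Then, for every $d\times d$ companion matrix $A_\theta$, there are smooth germs
\[
Z\in\Delta[z]\big(\fm+(\theta)\big),\qquad \psi\in\fm+(\theta)^2
\]
such that $\cE[z+Z]=0$ when $D$ is extended by $D\theta=A_\theta\theta+\psi$. $\hfill\square$
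\end{lemma}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{Main Result}

We first state the construction, which does not need analyticity.

\begin{theorem}\label{thm:construction}
For all $n$ and $\nu$ there is $j\ge n$ with the following property. Let \eqref{eq:plant} have a normal form \eqref{eq:normal} along a smooth periodic trajectory. Suppose that $(\mathrm R_j)$ holds at every singular instant and that, for some choice of $u_\flat$ and $\beta$, all zeros of $\Delta$ along the trajectory have order at most $\nu$. Let $A_\theta$ be any Hurwitz companion matrix.

Then there are an integer $N$ and a smooth periodic feedback $u=\alpha(t,x,\zeta)$, $\dot\zeta=\gamma(t,x,\zeta,v,w)$ such that, in smooth periodic coordinates, the closed loop reads
\begin{subequations}\label{eq:closed}
\begin{align}
y^{(N)}&=v,\\
\dot x_f&=f(x_f)+G(x_f)u_f,\qquad u_f^{(N)}=w,\label{eq:copy}\\
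\dot\theta&=A_\theta\theta+\psi\label{eq:theta}
\end{align}
\end{subequations}
near the solution $(y,x_f,u_f,\theta)=(\bar y,\bar x,\bar u,0)$. If $e$ is the $(N-1)$-jet of $y-h(x_f)$, then, for a constant $\mathsf L$,
\begin{equation}\label{eq:bounds}
\|\psi\|\le\mathsf L(\|e\|+\|\theta\|^2),\qquad
\|x-x_f\|+\|u-u_f\|\le\mathsf L(\|e\|+\|\theta\|).
\end{equation}
Moreover, a dynamic linearizer of rate $\lambda$ exists for every $\lambda>0$. $\hfill\square$
\end{theorem}

\begin{proof}
Take as coordinates $x_f$ and all derivatives of two signals $u_f$ and $y$. The base curve is given by $(\bar x,\bar u,\bar y)$. Let $Dx_f=f(x_f)+G(x_f)u_f$, and let $D$ shift the derivatives of $u_f$ and $y$. Let $\fm$ be generated by the entries of $D^i(y-h(x_f))$, $i\ge0$. Put $z^0=(\eta_f,u_f)$, where $\eta_f$ is the $\eta$-coordinate of $x_f$. The residual of $z^0$ would vanish if $y$ were replaced by $h(x_f)$. Hence $\cE[z^0]\in\fm$.

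Take $M$ from Lemma~\ref{lem:exact}, and take $j$ large enough for Lemma~\ref{lem:approx} with this $M$ and all orders up to $\nu$. Along the trajectory, $\Delta$ has finitely many zeros $t_l$ per period, of orders $\nu_l\le\nu$. Near $t_l$ the germ $D^{\nu_l}\Delta[z^0]$ is a unit, so Lemma~\ref{lem:approx} applies and gives $\tilde z_l$. Choose cutoffs $\varrho_l(t)$ with small disjoint supports that equal $1$ near $t_l$, and set
\begin{equation}\label{eq:glue}
z=z^0+\sum_l\varrho_l\,(\tilde z_l-z^0).
\end{equation}
Then $z-z^0\in\fm$ and $\cE[z]\in\fm$. We have $\cE[z]\in\Delta[z]^M\fm$ near each $t_l$ by construction, and near every other instant because $\Delta[z]$ is a unit there. A partition of unity in $t$ gives this inclusion along the whole curve. The zero set of $\Delta[z]$ is nowhere dense, since some $D^i\Delta[z]$ is nonzero near each base point. Lemma~\ref{lem:exact} now provides $Z$ and $\psi$.

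Choose $N$ larger than all orders of derivatives, and of generators of $\fm$, that have been used. Let $\sigma$ consist of $x_f$, $\theta$, and the $(N-1)$-jets of $y$ and $u_f$. This is the state of \eqref{eq:closed}. The values of $\xi$ and $z+Z$ define smooth maps
\[
x=\mathcal X(t,\sigma),\qquad u=\mathcal U(t,\sigma).
\]
Since $\cE[z+Z]=0$, these maps send every solution of \eqref{eq:closed} to a solution of \eqref{eq:plant} with output $y$. The ideal memberships give \eqref{eq:bounds}.

On the submanifold $\{e=0,\theta=0\}$, the variable $x_f$ is free and $\mathcal X=x_f$. Hence $\partial_\sigma\mathcal X$ has full row rank on the base curve. Complete it by periodic rows $Q(t)$, and put $\zeta=Q(t)(\sigma-\bar\sigma(t))$. Then $\sigma\mapsto(x,\zeta)$ is a local change of coordinates. Define $\alpha$ and $\gamma$ by expressing $\mathcal U$, and the derivative of $\zeta$ along \eqref{eq:closed}, in these coordinates. The resulting closed loop is \eqref{eq:closed}.

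It remains to assign the rate. On an interval where $\Delta\neq0$, the system \eqref{eq:zero} is controllable by the Silverman--Meadows test \cite{SM67}. Thus \eqref{eq:variation} is controllable: steer first $\hat\xi$ and then $\hat\eta$ to zero. Adding input integrators preserves controllability, so the linearization of \eqref{eq:copy} is controllable. A controllable periodic linear system can be given any exponential decay rate by a periodic linear feedback \cite{Bru69}, which can be taken smooth by approximation. Choose $w-\bar u^{(N)}$ to be such a feedback with rate greater than $\lambda$, and choose $A_\theta$ with decay rate greater than $\lambda$. If $\hat y\equiv0$, then $\hat e$ decays faster than $e^{-\lambda t}$, and so does $\hat\theta$ by \eqref{eq:bounds}.
\end{proof}

\begin{remark}\label{rem:priority}
The form \eqref{eq:closed} gives dynamic versions of the two requirements on a prioritized control in \cite{ALP23}. The lower-priority tasks control the copy \eqref{eq:copy} of the plant through $w$. As long as the state remains in the neighborhood, $w$ has no effect on $y$, which is the dependence property. Every plant trajectory that is $C^N$-close to $(\bar x,\bar u)$ occurs in the closed loop, with $e=0$ and $\theta=0$, which is the representation property. Thus the map $(x_f,u_f)\mapsto(x,u)$ plays the role of the null-space projector, and it is smooth where that projector is discontinuous. $\hfill\square$
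\end{remark}

For analytic data, the hypotheses become necessary and sufficient.

\begin{theorem}\label{thm:iff}
Let the system \eqref{eq:plant} and the periodic trajectory $(\bar x,\bar u)$ be analytic, and let at least one instant be nonsingular. The following statements are equivalent:
\begin{itemize}
\item[(a)] for every $\lambda>0$ there is a dynamic linearizer of rate $\lambda$;
\item[(b)] $(\mathrm C)$ holds, and $(\mathrm R_j)$ holds for all $j$ at every singular instant.
\end{itemize}
In that case all conclusions of Theorem~\ref{thm:construction} hold. Under $(\mathrm C)$, both statements are also equivalent to the existence of any dynamic linearizer, stable or not. $\hfill\square$
\end{theorem}

\begin{proof}
Assume (b). The normal form is analytic. An analytic controllable linear system is controllable on every subinterval, so Lemma~\ref{lem:single} applies for a suitable choice of $u_\flat$. Along the trajectory, $\Delta$ is then analytic, periodic, and not identically zero. Its zeros have bounded order, and Theorem~\ref{thm:construction} gives (a). By Lemma~\ref{lem:necessary}, it only remains to deduce $(\mathrm C)$ from (a).

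\emph{Step 1: \eqref{eq:variation} is controllable.} Otherwise, by analyticity, there is a nonzero row solution of $\dot\ell=-\ell A$ with $\ell B\equiv0$. It grows at most exponentially, and $\ell\hat x$ is constant for every variation. In the linearized closed loop, start with $\ell\hat x\neq0$ and choose $\hat v$ so that $\hat y=0$ for large $t$. Then $\hat x=O(e^{-\lambda t})$, a contradiction for large $\lambda$.

\emph{Step 2: the uncontrollable modes.} Suppose that $(\mathrm C)$ fails. By Lemma~\ref{lem:necessary}, an analytic normal form exists. Choose $u_\flat$ with $\omega\not\equiv0$. Over the field of periodic meromorphic functions, the columns of the matrices $\nabla^iB^\circ$ span a proper $\nabla$-invariant subspace. Let the $d_1\geq1$ rows of a periodic analytic matrix $L$ be a basis of its annihilator. Then
\[
LB^\circ=0,\qquad \dot L+LA^\circ=\Gamma L
\]
for a periodic meromorphic matrix $\Gamma$. Call $t$ \emph{exceptional} if $\omega(t)=0$, or $L(t)$ loses rank, or $t\in T\mathbb Z$.

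Let $t_0<t_1$ be consecutive exceptional instants, and let $\Psi$ be a fundamental matrix of $\dot\Psi=\Gamma\Psi$ on $(t_0,t_1)$. On this interval there are matrices $\Lambda$ and $\Upsilon$ with
\begin{equation}\label{eq:adjoint}
-\dot\Lambda=\Lambda A+\Upsilon C,\qquad \Lambda B=0,
\end{equation}
such that the $\eta$-block of $\Lambda$ in normal form coordinates is $\Psi^{-1}L$. To see this, take $-\Psi^{-1}L\varphi_\flat J_\flat^{-1}$ as the block belonging to the last states of the integrator chains. Then $\Lambda B=0$ and the $\eta$-equation hold. The $\xi$-equations successively define the other blocks and $\Upsilon$.

Repeated differentiation of $\Lambda B=0$ expresses each $\Lambda(A-d/dt)^iB$ through derivatives of $\Upsilon$. By Step 1 and analyticity, finitely many of the matrices $(A-d/dt)^iB$ have joint rank $n$ at all instants. Therefore
\begin{equation}\label{eq:LambdaUpsilon}
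\Lambda=\sum_i\Upsilon^{(i)}E_i(t),
\end{equation}
where the sum is finite and the $E_i$ are smooth on $\R$. In particular, the rows of $\Upsilon$ are linearly independent functions on every subinterval.

\emph{Step 3: $\operatorname{tr}\Gamma$ has only simple poles.} Fix a dynamic linearizer and $s\in(t_0,t_1)$. For $\phi\in C_c^\infty(t_0,s)$, apply $\hat v=\phi^{(N)}$ from rest, so that $\hat y=\phi$. Integration by parts gives $\hat x(s)=\int\mathsf K(s,t)\phi(t)\,dt$ with $\mathsf K$ smooth on $\R^2$. On the other hand, \eqref{eq:adjoint} gives $\Lambda(s)\hat x(s)=-\int\Upsilon\phi\,dt$. Hence $\Upsilon=-\Lambda(s)\mathsf K(s,\cdot)$ on $(t_0,s)$, and $\Upsilon$ extends smoothly to $t_0$. By \eqref{eq:LambdaUpsilon}, $\Psi^{-1}L$ is bounded near $t_0$. Consequently $\Psi^{-1}$ grows at most like a power of $1/(t-t_0)$.

Choose $\phi_1,\dots,\phi_{d_1}$ so that the vectors $\int\Upsilon\phi_i\,dt$ are independent. Continue the resulting closed-loop states from time $s$, forward and backward, with $\hat v\equiv0$. This gives smooth solutions on $\R$ with $\hat y\equiv0$. The function
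\[
W=\det[L\hat\eta_1,\dots,L\hat\eta_{d_1}]
\]
is smooth on $\R$ and satisfies $\dot W=(\operatorname{tr}\Gamma)W$ at nonexceptional instants. On $(t_0,t_1)$ it is a nonzero multiple of $\det\Psi$. Thus it vanishes at most to finite order at $t_0$, and $\operatorname{tr}\Gamma=\dot W/W$ has at most a simple pole there. Every exceptional instant can serve as $t_0$.

\emph{Step 4: a fixed multiplier.} On either side of a simple pole $t_*$, the solutions of $\dot W=(\operatorname{tr}\Gamma)W$ are multiples of $|t-t_*|^a$ times the same analytic unit. If a smooth solution is nonzero on one side, then $a$ is a nonnegative integer and the solution is analytic across $t_*$. Hence $W$ is analytic on $\R$ and is determined by $\Gamma$ up to a constant factor. It follows that $W(t+T)=cW(t)$, where $c\neq0$ does not depend on the linearizer. But $W=O(e^{-d_1\lambda t})$ for a linearizer of rate $\lambda$. This contradicts (a).
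\end{proof}

\begin{remark}
Condition (b) is a finite test. There are finitely many singular instants per period, and Theorem~\ref{thm:construction} uses one value of $j$, determined by $n$ and the orders of the zeros of $\Delta$. The test also identifies cases in which an imperfect linearization cannot be avoided. For a purely kinematic system $\dot x=u$ we have $J=dh$, so $(\mathrm R_0)$ fails at every singular instant. For a square stack with both singular and nonsingular instants, Lemma~\ref{lem:necessary} shows that at least one scalar output must be given up. $\hfill\square$
\end{remark}

\section{Prioritized Output Tracking Near a Singular Equilibrium}
\label{sec:tracking}

Let \eqref{eq:plant} be analytic with $f(0)=0$ and $h(0)=0$, and let $(A,B,C)$ now denote its linearization at the origin. If $J(0)$ is singular, then every instant of the constant trajectory is singular, and Theorem~\ref{thm:iff} does not apply. We therefore look for a small periodic motion that is invisible in $y$.

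\begin{assumption}\label{asm:nonres}
The matrix $\begin{bsmallmatrix}sI-A&-B\\ C&0\end{bsmallmatrix}$ has full row rank for all $s\in(2\pi\mathrm i/T)\mathbb Z$. $\hfill\square$
\end{assumption}

If the rank is full at $s=0$, this holds for all but countably many $T$. Zeros in the right half-plane are allowed. Full rank at $s=0$ implies that every polynomial is the output of a polynomial variation. Hence all conditions $(\mathrm R_j)$ hold at the origin, and there is a time-invariant analytic normal form \eqref{eq:normal} near it.

On $\{\xi=0\}$, at points where $J$ has full row rank, the zero dynamics is the control system obtained by substituting $u=-J^+\kappa+(I-J^+J)u_f$, as in \cite{ALP23}. Let $\cN$ be the set of $\eta$ near $0$ at which $J$ is singular or this system fails the strong accessibility rank condition. The origin may belong to $\cN$.

\begin{assumption}\label{asm:access}
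There are $l\geq1$, $c>0$, and $z_\eps=(\eta_\eps,u_\eps)=\sum_{i=1}^l\eps^iz_i(t)$, with entries of $z_i$ in $\cT$, such that for $y\equiv0$ and small $\eps>0$,
\[
\cE[z_\eps]=O(\eps^{l+1}),\qquad \operatorname{dist}(\eta_\eps(0),\cN)\ge c\,\eps^l .
\]
$\hfill\square$
\end{assumption}

For $l=1$, this asks only that some trigonometric zero-output motion of the linearization start outside the tangent cone of $\cN$. The motion may meet $\cN$ at other times.

A \emph{formal motion} is a solution of $\cE[z]=0$, with $y\equiv0$, whose entries lie in $\eps\cT[[\eps]]$. No convergence is required.

\begin{lemma}\label{lem:formal}
Under Assumptions~\ref{asm:nonres} and \ref{asm:access}, there are a choice of $u_\flat$ and $\beta$ and a formal motion $z$ such that $\Delta[z]\neq0$ in $\cT[[\eps]]$. $\hfill\square$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:formal}.
\end{proof}

\begin{theorem}\label{thm:equilibrium}
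Let \eqref{eq:plant} be analytic, and let Assumptions~\ref{asm:nonres} and \ref{asm:access} hold.
\begin{itemize}
\item[(a)] For every $\delta>0$ there is a smooth periodic trajectory with $\bar y\equiv0$ and $\|\bar x\|+\|\bar u\|<\delta$ along which all conclusions of Theorem~\ref{thm:construction} hold.
\item[(b)] If $(A,B)$ is stabilizable, there is a neighborhood $\mathcal V$ of the origin with the following property. For every $\delta>0$ there are $N$, $\delta'>0$, and a smooth periodic compensator of order $d$, driven by $x$ and the present $(N-1)$-jet of a reference $y^\star$, such that
\[
y(t)-y^\star(t)\to0\ \text{exponentially},\qquad
\limsup_{t\to\infty}\big(\|x(t)\|+\|u(t)\|\big)\le\delta
\]
whenever $x(0)\in\mathcal V$ and the $N$-jet of the smooth reference is bounded by $\delta'$. $\hfill\square$
\end{itemize}
\end{theorem}

\begin{proof}
(a) For the formal motion of Lemma~\ref{lem:formal}, write $\Delta=\eps^a(\Delta_0(t)+O(\eps))$ with $0\ne\Delta_0\in\cT$. Let $\nu$ bound the orders of the zeros of $\Delta_0$. We apply Section~\ref{sec:linearization} with coordinates $(t,\eps)$, base curve $\eps=0$, $D=\partial_t$, and $y=0$. The trajectory on the base curve is the equilibrium, where all $(\mathrm R_j)$ hold.

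Take $M$ from Lemma~\ref{lem:exact}, and let $M'$ be large enough for Lemma~\ref{lem:approx} with all orders up to $\nu$. Put $\fm=(\eps^{aM+a+1})$. Truncate the formal motion to a polynomial $z^0$ in $\eps$, at an order so high that $\cE[z^0]\in\eps^{aM'}\fm$ and the leading term of $\Delta$ is unchanged. Near a zero of $\Delta_0$ of order $\nu'$, the germ $D^{\nu'}\Delta[z^0]$ is $\eps^a$ times a unit. So Lemma~\ref{lem:approx} applies there.

Glue the local results as in \eqref{eq:glue}. This gives $z\equiv z^0$ modulo $\fm$, with $\cE[z]\in\fm$. Away from the zeros of $\Delta_0$, the germ $\Delta[z]$ is $\eps^a$ times a unit. Therefore $\cE[z]\in\Delta[z]^M(\eps)$ along the whole base curve.

Apply Lemma~\ref{lem:exact} with the ideal $(\eps)$ and a Hurwitz $A_\theta$. By the implicit function theorem for the period map, $\dot\theta=A_\theta\theta+\psi(t,\eps,\theta)$ has a smooth family of periodic solutions with $\theta(t,0)=0$. Along them, $\bar z_\eps=z+Z$ is an exact periodic trajectory with zero output. It tends to $0$ with all derivatives as $\eps\to0$. Since $Z\in(\eps^{a+1})$, we have $\eps^{-a}\Delta[\bar z_\eps]\to\Delta_0$ in $C^\nu$. Thus the zeros of $\Delta[\bar z_\eps]$ have order at most $\nu$ for small $\eps>0$. The integer $j$ of Theorem~\ref{thm:construction} does not depend on $\eps$, and $(\mathrm R_j)$ holds along $\bar z_\eps$ for small $\eps$ by continuity. This proves (a).

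(b) Fix $F$ with $A+BF$ Hurwitz, and take a sufficiently small trajectory from (a). In \eqref{eq:closed}, put $(x_f,u_f)=(\bar x,\bar u)$ and $y=y^\star$, and integrate \eqref{eq:theta} from $\theta(0)=0$. By \eqref{eq:bounds}, $\theta$ stays of order $\delta'$ for all $t\geq0$. The maps $\mathcal X$ and $\mathcal U$ then generate a trajectory $(x^\star,u^\star)$ of the plant with output exactly $y^\star$, and we can make it as small as we wish. Apply $u=u^\star+F(x-x^\star)$. The error $\tilde x=x-x^\star$ satisfies
\[
\dot{\tilde x}=(A+BF)\tilde x+O\big((\|x^\star\|+\|u^\star\|+\|\tilde x\|)\|\tilde x\|\big).
\]
A quadratic Lyapunov function gives exponential convergence on a neighborhood that depends only on the plant and on $F$.
\end{proof}

\begin{example}\label{ex}
Consider the two tasks
\[
\dot x_1=u_1,\quad \ddot x_2=u_2,\quad \ddot x_3=u_3,\qquad
y_1=x_1,\quad y_2=x_1+x_2+\dot x_2^2+\dot x_3^2 .
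\]
Each has relative degree one everywhere, but $J=\begin{bsmallmatrix}1&0&0\\1&2\dot x_2&2\dot x_3\end{bsmallmatrix}$ is singular at every equilibrium. Started from rest with $u_f=0$ and constant positive damping, the canonical linearizer of \cite{ALP23} gives $u_2=u_3=0$. Hence $y_2-y_1$ never changes.

Small periodic motions cannot go around this singularity. Indeed, $y\equiv0$ implies $\dot x_2(1+2u_2)+2\dot x_3u_3=0$. If $\|u\|<1/2$, then $J$ is singular whenever $\dot x_3=0$, which happens in every period.

The linearization is controllable and has no zeros, so Assumption~\ref{asm:nonres} holds with $T=2\pi$. Off the singular set, write $(\dot x_2,\dot x_3)=\sqrt{-x_2}\,(\cos\phi,\sin\phi)$. The zero dynamics has state $(x_2,x_3,\phi)$ and free input $\dot\phi$. Its drift has independent first and second derivatives in $\phi$, so it is strongly accessible. Thus $\cN=\{\dot x_2=\dot x_3=0\}$, and the motion $x_3=\eps\sin t$, $x_1=x_2=0$ verifies Assumption~\ref{asm:access} with $l=1$. By Theorem~\ref{thm:equilibrium}, both tasks are linearized exactly along small periodic motions, and both track all sufficiently small references. $\hfill\square$
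\end{example}

\section{Conclusion}

For analytic systems and analytic periodic trajectories that are not singular at every instant, we characterized when smooth dynamic feedback achieves exact input-output linearization with an assignable decay rate. The criterion allows the input gain matrix to lose rank in any way, provided that the output derivatives stay independent and the spare inputs control the zero dynamics somewhere. Under this criterion, task priority can be enforced without a residual and without discontinuity.

Several questions are left open:
1) our feedback is local, the order $N$ can be large, and we have not estimated the size of its domain;
2) without $(\mathrm C)$, a linearizer with a fixed decay rate may still exist, and we have not characterized that case;
3) trajectories on which $J$ is always singular call for a combination with the structure algorithm; and
4) we leave the lower-priority tasks all remaining freedom, but prove no tracking bound for them.

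\appendix

\section{Proof of Lemma \ref{lem:necessary}}\label{app:necessary}

For $\phi\in C_c^\infty(\R,\R^p)$, apply $\hat v=\phi^{(N)}$ to the linearized closed loop, starting from rest. This produces a variation with $\hat y=\phi$, which proves every $(\mathrm R_j)$. Variation of constants and integration by parts give
\begin{equation}\label{eq:kernel}
\hat u(t)=\sum_{i<N}R_i(t)\phi^{(i)}(t)+\int_{-\infty}^t\mathsf K_u(t,s)\phi(s)\,ds
\end{equation}
with smooth $R_i$ and $\mathsf K_u$.

Let $p=m$, and let $\phi$ be supported in an interval of nonsingular instants. On that interval $\hat u=J^{-1}(\phi^{(r)}-\chi_x\hat x)$, and $\hat x$ solves a regular linear equation driven by $\phi^{(r)}$. So $\hat u$ has a second representation of the form \eqref{eq:kernel}, in which the coefficient of $(\phi^a)^{(r_a)}$ is the $a$-th column of $J^{-1}$. The coefficients in such a representation are unique. Hence $J^{-1}$ is bounded on the nonsingular instants of a period. The set of nonsingular instants is therefore closed as well as open.

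\section{Proofs of Lemmas \ref{lem:single} and \ref{lem:flat}}\label{app:linear}

For Lemma~\ref{lem:single}, pass to a subinterval shorter than $T$, and let $\Psi$ be a fundamental matrix of $A^\circ$. By controllability, the columns of $\Psi^{-1}B^\circ(t)$ span $\R^d$ as $t$ varies, even if finitely many instants are omitted. So there are distinct instants $t_i$ and vectors $\beta_i$ such that the vectors $\Psi^{-1}B^\circ(t_i)\beta_i$ form a basis. Choose $\beta\in\cT^{m-p}$ with $\beta(t_i)=\beta_i$. The components of $\Psi^{-1}b$ are linearly independent analytic functions, so their Wronskian is not identically zero. Since $(\Psi^{-1}b)^{(i)}=(-1)^i\Psi^{-1}\nabla^ib$, neither is $\Delta$.

For Lemma~\ref{lem:flat}, put $\vartheta_{s-1}=\vartheta$ and $\vartheta_{i-1}=D\vartheta_i-c_i\vartheta$ for $i=s-1,\dots,0$. Then $\hat\eta=\sum_{0\le i<s}\vartheta_i\nabla^ib$ satisfies
\[
D\hat\eta-A^\circ\hat\eta=\sum_{0\le i<s}\big(D\vartheta_i\,\nabla^ib-\vartheta_i\nabla^{i+1}b\big)=\vartheta_{-1}b .
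\]
Take $\hat u=\vartheta_{-1}$. Each $\vartheta_i$ equals $D^{s-1-i}\vartheta$ plus terms of lower order, which gives the stated form.

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

\emph{Prolonged equations.} Let $\cE^{[K]}$ send the $K$-jet of $z$ to the $(K-1)$-jet of $\cE[z]$, with $t$ and the derivatives of $y$ as parameters. We claim that $(\mathrm R_{K+n})$ makes this map a submersion at the base point. Given polynomials $g_1,g_2$, take any solution of the linearized normal form with $g_1$ added to the equation for $\dot{\hat\eta}$ and $-g_2$ added to that for $\hat y^{(r)}$. By $(\mathrm R_{K+n})$, we can add a variation so that the $(K+n)$-jet of $\hat y$ vanishes at $t_0$. Then the $(K-1)$-jets of $\hat\xi$ and $\hat y^{(r)}$ vanish. So the linearized residual of $(\hat\eta,\hat u)$ has the $(K-1)$-jet of $(g_1,g_2)$, as claimed.

\emph{Reduction to one step.} Let $\alpha$ be one of the total derivatives $\Delta,\dot\Delta,\dots,\Delta^{(\nu-1)}$, and put $c=D\alpha[z]$. We show that, for large $M'$,
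\begin{equation}\label{eq:step}
\cE[z]\in c^{M'}\fm\quad\Longrightarrow\quad
\cE[\tilde z]\in\alpha[\tilde z]^M\fm\ \text{ for some }\tilde z\in z+\fm .
\end{equation}
The lemma follows by applying \eqref{eq:step} successively to $\Delta^{(\nu-1)},\dots,\Delta$, with the exponents chosen in the reverse order.

Let $K=\max\{M,d+\nu,1\}$. Below, $I$ denotes an ideal $c^{M'-k}\fm$, where $k$ may increase from one line to the next but is bounded in terms of $K$. Applying $D$, or dividing by $c$, increases $k$ by one. We take $M'$ larger than the final value of $k$, so that always $I\subset c\fm$.

\emph{A jet with zero residual.} The $(K-1)$-jet of $\cE[z]$ lies in $I$. By the submersion property and the implicit function theorem, there are germs $q=(q_0,\dots,q_K)$ with
\[
\cE^{[K]}(q)=0,\qquad q_i-D^iz\in I .
\]
In general $q_{i+1}\ne Dq_i$. Put $\tau=\alpha(q)$. Then $\tau-\alpha[z]\in I$, so $D\tau-c\in I$. Hence $D\tau$ is $c$ times a unit.

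\emph{Realizing this jet on $\{\tau=0\}$.} Set $z_0=q_0$. For $i=1,\dots,K$, assume that $z_{i-1}-z\in I$. Then $q_i-D^iz_{i-1}\in I$, so we can choose $g_i\in I$ with
\[
i!\,(D\tau)^ig_i=q_i-D^iz_{i-1}.
\]
Put $z_i=z_{i-1}+g_i\tau^i$. By the Leibniz rule, the added term changes the derivatives of order less than $i$ by elements of $\tau I$. It changes the $i$-th derivative by $i!\,(D\tau)^ig_i$ modulo $\tau I$. Therefore $\tilde z=z_K$ satisfies
\[
\tilde z-z\in I,\qquad D^i\tilde z-q_i\in\tau I\quad(0\le i\le K).
\]
It follows that $\alpha[\tilde z]-\tau\in\tau I$, so $\alpha[\tilde z]$ is $\tau$ times a unit. It also follows that $\rho=\cE[\tilde z]$ satisfies $D^i\rho\in\tau I$ for $i\le K-1$.

\emph{Divisibility.} We show by induction on $s=1,\dots,K$ that $D^i\rho=\tau^s\rho_i$, with $\rho_i\in I$, for all $i\le K-s$. The case $s=1$ has just been proved. For $i\le K-s-1$, differentiate $D^i\rho=\tau^s\rho_i$ and multiply by $\tau$. This gives
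\[
s\,(D\tau)\,D^i\rho=\tau^{s+1}(\rho_{i+1}-D\rho_i).
\]
Write $\rho_{i+1}-D\rho_i=s\,(D\tau)\rho_i'$ with $\rho_i'\in I$. Then $D^i\rho=\tau^{s+1}\rho_i'$ wherever $c\ne0$. Both sides vanish wherever $c=0$, so the identity holds everywhere. For $s=K$ we obtain $\rho\in\tau^KI\subset\alpha[\tilde z]^M\fm$, which proves \eqref{eq:step}.

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

All coefficients are evaluated at $z=(\eta,u)$. We compute first on $\{\Delta\neq0\}$. Let $\mu$ be a large integer, to be fixed at the end, and put $M=2\mu$. The letter $k$ denotes integers that are bounded in terms of $n$, \emph{independently of $\mu$}.

\emph{Linear part.} By \eqref{eq:Delta}, the entries of $J_\flat^{-1}$, $A^\circ$, $b$, and $[b,\dots,\nabla^{d-1}b]^{-1}$ belong to $\Delta^{-k}\cA$. So Lemma~\ref{lem:flat} applies with $s=d$ and $c_i\in\Delta^{-k}\cA$. For the moment let $D\theta=A_\theta\theta$, so that $D^i\theta_1=\theta_{i+1}$ for $i<d$, and take $\vartheta=\Delta^\mu\theta_1$. Since $\Delta^{-\mu}D^i(\Delta^\mu)\in\Delta^{-i}\cA$, the $(d-1)$-jet of $\vartheta$ is $\Delta^\mu$ times a unit triangular matrix over $\Delta^{-k}\cA$, applied to $\theta$. We obtain a matrix $S$ and a row $\pi$ with
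\begin{equation}\label{eq:sylvester}
D(\Delta^\mu S)+\Delta^\mu SA_\theta=\Delta^\mu(A^\circ S+b\pi),\qquad S,\ S^{-1},\ \pi\in\Delta^{-k}\cA .
\end{equation}

\emph{Algebraic equation.} Define
\[
X=\Delta^\mu S\theta,\qquad U_\sharp=\Delta^\mu\beta\pi\theta,\qquad
U_\flat=-J_\flat(\eta+X)^{-1}\big(\chi(\eta+X,u_\flat,u_\sharp+U_\sharp)-y^{(r)}\big),
\]
where the arguments $t$ and $\xi$ are suppressed. For large $\mu$,
\[
J_\flat(\eta+X)\in J_\flat(\eta)\big(I_p+\Delta^{\mu-k}(\theta)\big),
\]
and the second factor is invertible for small $\theta$. Since $\chi$ is affine in $u$, the corrected pair $(\eta+X,u+U)$ satisfies $\chi=y^{(r)}$ exactly.

\emph{Differential equation.} Put $\mathfrak n=\fm+(\theta)^2$. By assumption, $\cE[z]\in\Delta^{2\mu}\fm$. Every product of two entries of $(X,U_\sharp)$ lies in $\Delta^{2\mu-k}(\theta)^2$. Taylor's formula therefore gives
\begin{align*}
U_\flat+J_\flat^{-1}(\chi_\eta X+J_\sharp U_\sharp)&\in\Delta^{2\mu-k}\mathfrak n,\\
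R\coloneqq\varphi(\eta+X,u+U)-D\eta-A^\circ X-B^\circ U_\sharp&\in\Delta^{2\mu-k}\mathfrak n .
\end{align*}
Define $\psi=\Delta^{-\mu}S^{-1}R$, which lies in $\Delta^{\mu-k}\mathfrak n$. With $D\theta=A_\theta\theta+\psi$, the identity \eqref{eq:sylvester} yields
\[
D(\eta+X)=D\eta+A^\circ X+B^\circ U_\sharp+R=\varphi(\eta+X,u+U).
\]

Now fix $\mu$ larger than every $k$ that has occurred. Then $Z=(X,U)$ and $\psi$ extend smoothly across $\{\Delta=0\}$ and belong to the stated ideals. The identity $\cE[z+Z]=0$ holds on the dense set $\{\Delta\neq0\}$, and hence everywhere by continuity.

\section{Proof of Lemma \ref{lem:formal}}\label{app:formal}

\emph{Extension of approximate motions.} By Assumption~\ref{asm:nonres}, the linearization of $\cE$ at the origin maps trigonometric polynomials onto trigonometric polynomials. Solving order by order in $\eps$, we find that a solution of $\cE[z]=0$ modulo $\eps^s$ agrees modulo $\eps^s$ with a formal motion. In particular, $z_\eps$ extends to a formal motion $z=(\eta,u)$.

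\emph{A nonzero coefficient.} Fix a choice of $u_\flat$. Where $\omega\neq0$, the equations $\cE=0$ express the jets of $z$ through $\eta$ and the jets of $u_\sharp$. Multiply each total derivative of $\Delta$ by a high enough power of $\omega$. It becomes a polynomial in the jets of $u_\sharp$ and $\beta$, whose coefficients are analytic in $\eta$ on a fixed neighborhood of $0$ and are divisible by $\omega$. Let $\mathcal F$ be the family of all these coefficients, over all choices of $u_\flat$.

The common zeros of $\mathcal F$ lie in $\cN$. Indeed, at a point outside $\cN$ choose $u_\flat$ with $\omega\neq0$. An analytic system that is strongly accessible at a point has a trajectory from that point, on a short interval, along which the linearization is controllable \cite{Sontag}. By continuity of the Gramian, its input can be taken polynomial. Lemma~\ref{lem:single} then gives $\beta$ such that $\Delta$ is a nonzero analytic function of time. So some derivative of $\Delta$ is nonzero at the initial instant, and some member of $\mathcal F$ is nonzero at the point.

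Near $0$, finitely many members of $\mathcal F$ have the same common zeros as $\mathcal F$. If there are no such zeros, some member is nonzero at $0$. Otherwise, by the \L ojasiewicz inequality \cite{BM88}, the sum of their squares dominates a power of the distance to their zero set, and hence a power of $\operatorname{dist}(\cdot,\cN)$. Apply this to high-order truncations of $\eta$ at $t=0$ and use Assumption~\ref{asm:access}. In both cases, some member of $\mathcal F$ is nonzero along $z$ as a formal series.

Fix the corresponding $u_\flat$, the corresponding derivative of $\Delta$, and the corresponding monomial in the jets of $\beta$. The coefficient $\Phi$ of this monomial is a polynomial in the jets of $u_\sharp$, and one of its coefficients is nonzero along $z$. Also $\omega[z]\neq0$. Since $\cT[[\eps]]$ is an integral domain of characteristic zero, some iterated partial derivative of $\Phi$ in the jets of $u_\sharp$ is nonzero along $z$.

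\emph{Removing the partial derivatives.} Let $\Phi_1$ be any polynomial of this type, and let $\upsilon$ be a component of $u_\sharp$. Suppose that $\omega$ and some $\partial\Phi_1/\partial\upsilon^{(i)}$ are nonzero along a formal motion $z$. We claim that $\omega$ and $\Phi_1$ are nonzero along some formal motion.

We may assume that $\Phi_1[z]=0$ and that $i$ is maximal. Apply Lemma~\ref{lem:flat} over the fraction field of $\cT[[\eps]]$, with $b$ the column of $B^\circ$ belonging to $\upsilon$ and with $s$ minimal. Together with \eqref{eq:zero}, this gives a solution $\hat z$ of the linearized equations that is a linear differential expression of order $s$ in $\vartheta$. The variation $d\Phi_1\cdot\hat z$ is a differential operator in $\vartheta$ of order $s+i$, with leading coefficient $\partial\Phi_1/\partial\upsilon^{(i)}\neq0$.

Take $\vartheta=g^{s+1}\vartheta_0$, where $g$ is a common denominator of the coefficients of $\hat z$ and $\vartheta_0\in\cT$. Then $\hat z$ has entries in $\cT[[\eps]]$. A nonzero differential operator over the fraction field cannot annihilate $\cT$: clear denominators, take the lowest order in $\eps$, and prescribe the jet of $\vartheta_0$ at a suitable instant. So we can arrange that $d\Phi_1\cdot\hat z\neq0$.

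For every $a\ge1$, the series $z+\eps^a\hat z$ solves $\cE=0$ modulo $\eps^{2a}$. It therefore agrees modulo $\eps^{2a}$ with a formal motion $z'$, and
\[
\Phi_1[z']\equiv\eps^a\,d\Phi_1\cdot\hat z\pmod{\eps^{2a}},\qquad
\omega[z']\equiv\omega[z]\pmod{\eps^a}.
\]
Both are nonzero for large $a$, which proves the claim.

Repeated use of the claim gives a formal motion along which $\omega\neq0$ and $\Phi\ne0$. Along it, the chosen derivative of $\Delta$ is a nonzero polynomial in the jets of $\beta$. Prescribing the jet of $\beta\in\cT^{m-p}$ at a suitable instant makes this derivative nonzero. Hence $\Delta\neq0$.

\end{document}
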